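# Uncertainty Bonuses Make the Cost of Hyperparameter Tuning Additive in Online RL, and Critics Alone Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid over $m$ hyperparameters has $M=\exp(\Theta(m))$ configurations. If the configurations of an online reinforcement learning (RL) algorithm share no data, tuning can multiply its sample complexity by $M$. We determine what a shared replay buffer changes, for long horizons and unrestricted state spaces. Let $n$ be the number of episodes that one good configuration needs by its guarantee, and let $C$ measure the overlap of the configurations' state-action distributions. The answer depends on what each configuration reports.

- If it reports its uncertainty bonus, about $Cn+M/\epsilon^2$ episodes are necessary and sufficient. The exponential cost is added to the cost of learning.
- If it reports only a policy and a critic, every tuner can be forced to pay a factor $\Omega(M)$, even with two actions and $C\le10$.
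- If critics can be audited by resetting to visited states, about $C(n+m/\epsilon^2)$ episodes and $Cm/\epsilon^2$ resets suffice. Removing the exponential factor requires $\Omega(m)$ resets.

## 1 Introduction

In supervised learning, all configurations train on one dataset, and choosing among them takes $O(m/\epsilon^2)$ validation samples. Anonymous (2027) contrast this with online RL. They prove a factor-$M$ lower bound for tuners that keep runs separate, attribute the contrast to data sharing, and propose charging RL algorithms this factor in benchmarks.

Off-policy algorithms can share data, and several tuning systems use a common buffer. Sharing cannot help if the configurations explore disjoint parts of the environment. This leaves the case in which one would expect it to help:

*If the configurations visit similar states and share all their data, does tuning still multiply the cost of learning?*

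Table 1 gives the answer.

**Table 1:** Episodes needed for accuracy $\epsilon$. Powers of the horizon and secondary logarithmic factors are omitted.

| Report | Further condition | Episodes | Result |
|---|---|---|---|
| Bonus | None | $\Theta(Cn+M/\epsilon^2)$ | Theorem 3.4, Proposition 3.6 |
| Critic | None | $\Theta(Mn)$, already for $C=10$ | Theorem 3.7 |
| Critic | $O(Cm/\epsilon^2)$ resets | $O(Cn+Cm/\epsilon^2)$ | Theorem 3.8 |
| Critic | Rank $\rho$, $A$ actions | $O(\rho An+\rho A^2m/\epsilon^2)$ | Corollary 3.9 |

The difficulty is that any poorly performing configuration might improve if it were given data of its own. Overlap implies that few of them can need separate data, but the tuner cannot see which ones. A bonus makes the need testable. A configuration that lacks data must be more uncertain on its own trajectories than on fresh trajectories of the others, and the tuner observes both quantities. A critic's errors cannot be separated from transition noise, so they allow no such test. A few resets restore it.

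## 2 Related work

**Online model selection.** Corralling and regret balancing combine $M$ learners, one of which has regret $d\sqrt T$ (Agarwal et al., 2017; Pacchiano et al., 2020; Lee et al., 2021). Their worst-case guarantees are of order $d\sqrt{MT}$ or larger. Dann et al. (2024) obtain $\tilde O(dM\sqrt T+d^2\sqrt{MT})$ without knowing $d$. For learners with bonuses, we obtain about $\sqrt{MT}+d\sqrt{CT}$. To our knowledge, this is the first guarantee for general long-horizon RL learners in which $M$ and $d$ appear in separate terms. Logarithmic dependence on $M$ is known for particular linear bandit learners (Luo et al., 2022; Kassraie et al., 2023).

**Shared buffers.** Laroche & Féraud (2018), Badia et al. (2020) and Franke et al. (2021) share experience and select by return. Li et al. (2023) select by validation TD error. Theorem 3.7 applies to every such selection rule.

**Coverability.** Our overlap is the coverability of Xie et al. (2023), restricted to the policies currently proposed. Mhammedi et al. (2024) show that resets make a *fixed* class containing $Q^\star$ learnable under coverability, with sample complexity proportional to $C^2/\epsilon^4$. We adopt their use of resets to measure Bellman error. Theorem 3.8 treats critics that are still learning, and for a fixed class it improves the dependence to $C/\epsilon^2$.

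**Borrowed techniques.** Learners that report their own uncertainty appear in Li et al. (2008) and Dann et al. (2019). Our upper bounds use exponential weights (Auer et al., 2002), optimism with decoupling (Zhang, 2022; Agarwal & Zhang, 2022), average Bellman errors (Jiang et al., 2017) and Levin's multiscale sampling (see Goldreich, 2017). Our lower bounds use combination locks with rich observations (Krishnamurthy et al., 2016; Sekhari et al., 2021), Bellman errors that cancel across indistinguishable states (Foster et al., 2022; Jia et al., 2024) and secret sharing (Shamir, 1979).

## 3 The Statistical Cost of Tuning with Shared Data

### 3.1 Overlap and Certificates

Consider an episodic MDP with countably many states, finitely many actions and horizon $H$. Rewards are nonnegative, and their sum $R$ in an episode is at most 1. The terminal state is observed. Write $V^\pi$ for the value of $\pi$, $V^\star$ for the optimal value, and $d_h^\pi$ for the law of $(s_h,a_h)$.

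There are $M\ge2$ configurations. Before episode $t$, configuration $\theta$ proposes a Markov policy $\pi_{\theta,t}$ and makes a report. The tuner runs a policy $\pi_t$, and every configuration receives the episode. We drop the index $t$ when it is clear. For a target $v\le V^\star$, let

$$\mathrm{Reg}_v(T)=\mathbb E\sum_{t=1}^T\big(v-V^{\pi_t}\big).$$

**Definition 3.1 (Overlap).** The overlap is at most $C$ if $\sum_{s,a}\max_\theta d_h^{\pi_{\theta,t}}(s,a)\le C$ for all $t,h$.

The overlap is at most $M$. It is also at most the coverability of the MDP, in which the maximum ranges over all policies. It concerns single steps, so it can be constant even when whole trajectories of different configurations have almost disjoint laws.

**Definition 3.2 (Bonus certificate).** A bonus report consists of functions $b_h(s,a)\in[0,1]$. For a trajectory, put $U=2\min\{1,\sum_hb_h(s_h,a_h)\}$. Configuration $\theta$ has a $(v,D)$ bonus certificate if, however the $T$ episodes are collected,

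$$\mathbb E\sum_t\big(V^{\pi_{\theta,t}}+\mathbb E^{\pi_{\theta,t}}U_{\theta,t}\big)\ge vT,\qquad \mathbb E\sum_{t,h}b_{\theta,t,h}(s_{t,h},a_{t,h})^2\le D.$$

These conditions are optimism and the potential bound, the two halves of the usual analysis of optimistic algorithms. Section 5 gives examples.

**Definition 3.3 (Critic certificate).** A critic report consists of functions $Q_h(s,a)\in[0,1]$. For the proposed policy $\pi$, let $V_h(s)=\sum_a\pi_h(a|s)Q_h(s,a)$ and $V_{H+1}=0$. Define

$$\hat v=\mathbb EV_1(s_1),\qquad e_h=Q_h(s_h,a_h)-r_h-V_{h+1}(s_{h+1}),\qquad \delta_h(s,a)=\mathbb E[e_h\mid s_h=s,a_h=a].$$

Configuration $\theta$ has a $(v,D)$ critic certificate if, however the $T$ episodes are collected,

$$\mathbb E\sum_t\hat v_{\theta,t}\ge vT,\qquad \mathbb E\sum_{t,h}\delta_{\theta,t,h}(s_{t,h},a_{t,h})^2\le D.$$

Telescoping gives

$$\hat v-V^\pi=\mathbb E^\pi\sum_h\delta_h(s_h,a_h).\tag{1}$$

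By Cauchy–Schwarz, a configuration with either certificate has $\mathrm{Reg}_v(T)\le2\sqrt{HDT}$ when run alone. We therefore set

$$n=HD/\epsilon^2,\qquad D_+=D+H\ln M.$$

Only one configuration, whose identity is unknown, needs a certificate. The others may report anything.

### 3.2 The Cost with Bonuses

All our upper bounds use the following procedure.

> **Algorithm 1** Tuning with a shared buffer
>
> 1. Let $p_1$ be uniform over the configurations.
> 2. **For** $t=1,\dots,T$:
>    - Collect the policies and reports, and draw $\theta_t\sim p_t$.
>    - Run $\pi_t=\pi_{\theta_t,t}$ and give the episode to every configuration.
>    - Compute a loss $\ell_{\theta,t}\ge0$ and a penalty $Y_{\theta,t}\in[0,1]$ for each $\theta$.
>    - Set $p_{t+1}(\theta)\propto p_t(\theta)\exp(-\eta\ell_{\theta,t}-Y_{\theta,t})$.

For bonus reports, fix $\lambda>0$, let $\eta=\min\{\sqrt{\ln M/(9MT)},\,1/(\lambda H)\}$, and use

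$$\ell_{\theta,t}=\frac{\mathbf 1\{\theta=\theta_t\}}{p_t(\theta)}\,(3-R_t-U_{\theta,t}),\qquad Y_{\theta,t}=\eta\lambda\sum_hb_{\theta,t,h}(s_{t,h},a_{t,h})^2.\tag{2}$$

A configuration earns credit for uncertainty on its own episodes and pays for uncertainty on everyone's episodes.

**Theorem 3.4 (Bonuses make tuning additive).** *Suppose the overlap is at most $C$ and some configuration has a $(v,D)$ bonus certificate. Then Algorithm 1 with (2) satisfies*

$$\mathrm{Reg}_v(T)\le6\sqrt{MT\ln M}+\lambda D_++\frac{4CHT}{\lambda}.$$

*For $\lambda=2\sqrt{CHT/D_+}$, this equals $6\sqrt{MT\ln M}+4\sqrt{CHD_+T}$. If at most $G$ distinct bonus reports occur in each round, $C$ may be replaced by $G$, whatever the overlap.*

The first term is the usual price of choosing among $M$ fixed policies. The second is the price of training about $C$ configurations. For sample complexity, the tuner itself needs no tuning.

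**Corollary 3.5 (No knowledge of $C$, $D$ or $v$).** *Under the same assumptions, let $J=\lceil\log_2T\rceil+1$. A tuner that knows only $M,H,T$ can use $JT$ episodes and return $\hat\pi$ with*

$$v-\mathbb EV^{\hat\pi}\le6\sqrt{\frac{M\ln M}T}+5\sqrt{\frac{CHD_+}T}+\sqrt{\frac{2\ln(2J)}T}.$$

Thus $\tilde O(Cn+(M+CH^2)/\epsilon^2)$ episodes suffice.

For lower bounds, call a family of MDPs *$\gamma$-hard for $T$ episodes* if it has a prior under which each of the first $T$ episodes of every algorithm has expected suboptimality at least $\gamma/2$. The algorithm may know the prior and the configurations' code, and may run any policies. Hardness implies regret at least $\gamma T/2$ on some member. It also bounds the quality of a policy returned after $T-1$ episodes.

**Proposition 3.6 (Both terms are necessary).** *Let $0<\gamma\le1/4$. In each case below there are $M$ configurations and a family of MDPs with the stated properties.*

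*(a) For positive integers $C\le M$ and $N$: every member has overlap at most $C$ and a configuration with a $(V^\star,\gamma^2N/4)$ bonus certificate. The family is $\gamma$-hard for $\lfloor CN/2\rfloor$ episodes.*

*(b) For $M\ge8$: every member has horizon $O(\log M)$, coverability at most 4 and a configuration with a $(V^\star,0)$ bonus certificate. The family is $\gamma$-hard for $\lfloor M/(36\gamma^2)\rfloor$ episodes.*

### 3.3 The Cost with Critics Alone

A critic certificate gives the same guarantee as a bonus certificate in a single run. For tuning, the two are exponentially far apart. We prove this even against a tuner with a few *resets*. A reset, made between episodes, returns to any previously visited state and continues from it, for at most the remainder of the horizon.

**Theorem 3.7 (Sharing alone does not beat grid search).** *Let $M\ge2$, $N\ge1$ and $0<\gamma\le1/4$. There are $M$ configurations and a family of MDPs with two actions and $H=2\lceil2\log_2M\rceil+2$ such that:*

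1. *In every member the overlap is at most 10.*
2. *In every member, one configuration has a $(V^\star,32\gamma^2N)$ critic certificate. Run alone, it becomes exactly optimal after at most $2N$ episodes in expectation.*
3. *For each integer $0\le P\le N/4$, the family is $\gamma$-hard for $\lfloor MN/(120\cdot4^P)\rfloor$ episodes against algorithms that make at most $P$ resets.*

*If the critic certificate is dropped from item 2, item 1 can be strengthened to coverability at most 4 over all policies.*

Grid search uses $\tilde O(Mn+M/\epsilon^2)$ episodes. Taking $P=0$ shows that its factor $M$ cannot be removed, although the configurations visit similar states and the good one can learn off-policy. Each reset gains at most a factor of four in this bound.

### 3.4 The Cost with Audited Critics

We replace the missing bonus by a random alarm. Fix $T\ge2$. Given access to independent copies of a variable $X\in[-1,1]$, the *alarm* selects a level $j\in\{1,\dots,\lceil\log_4T\rceil\}$ with probability $4^{-j}$, and stays silent with the remaining probability. At level $j$ it averages $K_j=\lceil8\cdot4^j\ln(2T)\rceil$ copies. It rings if the absolute value of the average exceeds $2^{-j}$.

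After each episode, with probability $q$, the tuner performs an *audit*. It picks a uniform step $h$ and runs the alarm on $X=e_{\theta,h}/2$, drawing copies by one-step resets at $(s_{t,h},a_{t,h})$. The same level and transitions serve all configurations. In Algorithm 1, set

$$\ell_{\theta,t}=1-V_{\theta,t,1}(s_{t,1}),\qquad Y_{\theta,t}=\mathbf 1\{\text{an alarm rings for }\theta\}.\tag{3}$$

**Theorem 3.8 (A few resets make the cost linear in $m$).** *Suppose the overlap is at most $C$ and some configuration has a $(v,D)$ critic certificate. Let $q=H\ln M/D_+$ and $\eta=\sqrt{5q\ln M/(73CH^2T)}$. Then Algorithm 1 with (3) satisfies*

$$\mathrm{Reg}_v(T)\le39\sqrt{CHD_+T}$$

*and makes $O(qT\ln^2T)$ one-step resets in expectation. Accuracy $\epsilon$ therefore takes*

$$T=O\Big(Cn+\frac{CH^2\ln M}{\epsilon^2}\Big)\text{ episodes and }O\Big(\frac{CH^2\ln M}{\epsilon^2}\ln^2T\Big)\text{ resets.}$$

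The resets play the role of a validation set. Their number is linear in $m$ and depends only logarithmically on the cost of training. In low-rank MDPs, ordinary episodes can replace them.

**Corollary 3.9 (Low rank needs no resets).** *Suppose there are $A$ actions and, at each step, the state distributions of all policies span a space of dimension at most $\rho$. Suppose some configuration has a $(v,D)$ critic certificate. Given $\rho$ and $D$, a tuner without resets returns $\hat\pi$ with $\mathbb EV^{\hat\pi}\ge v-\epsilon$ using*

$$O(\rho AHn)+\tilde O\big(\rho A^2H^2\ln M/\epsilon^2\big)$$

*episodes in expectation. It needs no features or model class.*

## 4 Tuning-aware Evaluation with Shared Data

The effective sample complexity of Anonymous (2027) multiplies the best configuration's cost by $M$. Theorem 3.7 extends the worst-case justification for this charge to tuners that share all data and inspect every critic.

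For algorithms with bonus certificates, the charge can be far too large. Dividing the sample complexity in Theorem 3.4 by $n$ gives an overhead of order

$$\min\{C,G\}\Big(1+\frac{H\ln M}{D}\Big)+\frac{M\ln M}{HD}.\tag{4}$$

For a fixed grid and horizon, (4) tends to $\min\{C,G\}$ as the learning problem becomes harder.

## 5 Use Cases

### 5.1 Use Case I: Hyperparameters of Optimistic Algorithms

Suppose a learner has a critic with $\hat v\ge V^\star$ and $\delta_h\le b_h$ everywhere. Then $V^\pi+\mathbb E^\pi U\ge V^\star$. To see this, let $\tau$ be the first step at which $b_1+\dots+b_\tau>1$, or $H+1$ if there is none. Stopping the telescoping in (1) at $\tau$ gives

$$\hat v-V^\pi\le\mathbb E^\pi\Big[\sum_{h<\tau}b_h+\mathbf 1\{\tau\le H\}\Big]\le\mathbb E^\pi U.$$

The standard analyses of optimistic value iteration (e.g., Jin et al., 2020) establish these two properties and the potential bound without using how the data were collected. A failure probability $\alpha$ lowers $v$ by at most $\alpha$.

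Now suppose each hyperparameter takes three values, and the bonus is determined by the shared data and only $m_1$ of the hyperparameters. Then $G\le3^{m_1}$. In every MDP, the other hyperparameters enter the bound only through $M\ln M/\epsilon^2$ and a logarithm.

### 5.2 Use Case II: Choosing a State Representation

An exogenous block MDP with $S$ controllable states and $A$ actions has coverability at most $SA$ (Xie et al., 2023). Given $M$ candidate decoders, run optimistic tabular value iteration on each, with bonuses of order $\sqrt{S/\text{count}}$ up to logarithms. The correct decoder has $D=\tilde O(S^2AH)$. Theorem 3.4 gives regret $\tilde O(\sqrt{MT}+H\sqrt{S^3A^2T})$, in place of the usual selection bound $\tilde O(H\sqrt{MS^2AT})$ for these learners.

## 6 Conclusion and Discussion

Data sharing alone does not close the gap between tuning in supervised learning and in online RL. The tuner must also be able to check whether a configuration still needs data. Critics alone leave the cost multiplicative in $\exp(m)$. Bonuses make it additive, and audits make it linear in $m$. Appendix G describes the limits of these results.

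## A Proof of Theorem 3.4

Write $\mathbb E_t$ for expectation given the past and all policies and reports of round $t$. Under $\mathbb E_t$, the pair $(s_{t,h},a_{t,h})$ has law $\bar d_h=\sum_\theta p_t(\theta)d_h^{\pi_\theta}$.

**Lemma A.1.** *For every $\theta$, Algorithm 1 satisfies*

$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{\theta,t}\big)\le\frac{\ln M}\eta+\eta\sum_t\langle p_t,\ell_t^2\rangle+\frac1\eta\sum_t\Big(Y_{\theta,t}-\tfrac14\langle p_t,Y_t\rangle\Big).$$

*Proof.* For $x\ge0$ and $y\in[0,1]$,

$$e^{-x-y}\le e^{-x}(1-y/2)\le1-x+\frac{x^2}2-\frac y2+\frac{xy}2\le1-x+x^2-\frac y4,$$

where the last step uses $xy/2\le x^2/4+y/4$. Hence the logarithm of the normalizer in round $t$ is at most $\langle p_t,-\eta\ell_t+\eta^2\ell_t^2-Y_t/4\rangle$. The product of the normalizers is at least $M^{-1}\exp(-\sum_t(\eta\ell_{\theta,t}+Y_{\theta,t}))$. Take logarithms and rearrange. □

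**Lemma A.2.** *For bounded functions $f_{\theta,h}$, let $W=\sum_\theta p(\theta)\sum_h\mathbb E_{\bar d_h}f_{\theta,h}^2$. Then*

$$\sum_\theta p(\theta)\,\mathbb E^{\pi_\theta}\sum_hf_{\theta,h}(s_h,a_h)\le\sqrt{CHW}.$$

*If there are at most $G$ distinct $f_\theta$, then $C$ may be replaced by $G$.*

*Proof.* Write $x=(s,a)$ and restrict sums to $\bar d_h(x)>0$. Cauchy–Schwarz over $(\theta,h,x)$ bounds the square of the left side by

$$W\sum_{h,x}\frac{\sum_\theta p(\theta)d_h^{\pi_\theta}(x)^2}{\bar d_h(x)}\le W\sum_{h,x}\max_\theta d_h^{\pi_\theta}(x)\le CHW.$$

For the second claim, merge configurations with equal $f_\theta$, adding their weights and mixing their distributions. This changes neither $W$ nor the left side, and $G$ distributions have overlap at most $G$. □

*Proof of Theorem 3.4.* In (2), $\ell\ge0$, and $Y\le\eta\lambda H\le1$. Put $u_{\theta,t}=V^{\pi_{\theta,t}}+\mathbb E^{\pi_{\theta,t}}U_{\theta,t}$, and let $W_t$ be as in Lemma A.2 with $f=b$. Then

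$$\mathbb E_t\ell_{\theta,t}=3-u_{\theta,t},\qquad \mathbb E_t\langle p_t,\ell_t^2\rangle\le9M,\qquad \mathbb E_t\langle p_t,Y_t\rangle=\eta\lambda W_t.$$

Apply Lemma A.1 to the certified configuration and take expectations:

$$vT-\mathbb E\sum_t\langle p_t,u_t\rangle\le\frac{\ln M}\eta+9\eta MT+\lambda D-\frac\lambda4\,\mathbb E\sum_tW_t.$$

By Lemma A.2,

$$\langle p_t,u_t\rangle\le\mathbb E_tV^{\pi_t}+2\sqrt{CHW_t}\le\mathbb E_tV^{\pi_t}+\frac\lambda4W_t+\frac{4CH}\lambda.$$

The terms in $W_t$ cancel. Finally, $\ln M/\eta\le3\sqrt{MT\ln M}+\lambda H\ln M$ and $9\eta MT\le3\sqrt{MT\ln M}$. □

## B Proof of Corollary 3.5

Run the algorithm for $T$ episodes with each $\lambda\in\{1,2,\dots,2^{J-1}\}$, restarting the configurations each time. Select the run with the largest total reward, and return the uniform mixture of the policies it played.

Let $\lambda^\star=2\sqrt{CHT/D_+}$. If $\lambda^\star\notin[1,T]$, the claimed bound exceeds 1, since $C\ge1$ and $D_+\ge\ln2$. Otherwise some $\lambda$ is within a factor of two of $\lambda^\star$, and that run has regret at most $6\sqrt{MT\ln M}+5\sqrt{CHD_+T}$.

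In each run, average reward minus average policy value is sub-Gaussian with variance proxy $1/(4T)$, by Hoeffding's lemma for martingales. The largest of the $J$ absolute deviations has expectation at most $\sqrt{\ln(2J)/(2T)}$. Selection loses at most twice this amount. □

## C Proof of Proposition 3.6

We first describe two devices that are also used in Appendix D. Let $k=\lceil2\log_2M\rceil$, and let the actions be $\{0,1\}$.

**Hints.** A state carries $M$ fresh independent fair bits, one for each configuration. An episode *follows* $j$ on a block of $k$ steps if every action in the block equals hint $j$.

**Lemma C.1.** *Under any policy, the expected number of indices followed on a block is at most $3/2$.*

*Proof.* The followed indices have identical hint strings. Their number is therefore at most one plus the number of pairs with identical strings. The expected number of such pairs is $\binom M22^{-k}\le1/2$. □

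**Hidden flags.** To hide a variable $f$ from a finite set, the state displays only $\Pi(f,\xi)$. Here $\xi$ is fresh and uniform on $[Z]$, and $\Pi$ is a bijection onto a set of labels. For each fixed $\Pi$ the label determines $f$, so the process is an MDP. The prior draws $\Pi$ uniformly.

**Lemma C.2.** *An interaction that generates at most $L$ states can be coupled, with failure probability at most $L^2/Z$, to one in which the labels are fresh independent uniform variables.*

*Proof.* Two values of $\xi$ coincide with probability at most $L^2/(2Z)$. Otherwise $\Pi$ is evaluated at distinct inputs, so the labels are sampled uniformly without replacement, whatever the flags are. Passing to sampling with replacement costs at most another $L^2/(2Z)$. □

*Proof of (a).* Take $H=1$ and $C$ blocks of $N$ actions. One uniformly chosen action pays $\gamma$, and the others pay 0. Assign each configuration to a block, using every block.

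A configuration proposes the paying action once it has been seen. Until then, it proposes the first untried action of its block, or the block's first action if none remains. It reports bonus $\gamma/2$ on the untried actions of its block and 0 elsewhere. At most $C$ distinct actions are proposed at a time. A configuration assigned to the correct block always has $V^\pi+\mathbb E^\pi U\ge\gamma$, and its squared bonuses sum to at most $\gamma^2N/4$. Any algorithm finds the paying action within $CN/2$ episodes with probability at most $1/2$. □

*Proof of (b).* Draw $i$ uniformly from $[M]$. A single hidden flag starts on and turns off permanently when an action in steps $1,\dots,k$ differs from hint $i$. At step $k+1$ the reward is Bernoulli, with mean $1/2+\gamma$ if the flag is on and $1/2$ otherwise. Given the flag, the law of the state does not depend on the policy, so coverability is at most 4. Configuration $j$ follows hint $j$ and reports zero bonus. Configuration $i$ is optimal.

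Use Lemma C.2 with failure probability at most $1/16$. Let $\Pr_i$ be the law of the resulting transcript, and $\Pr_0$ its law when all rewards have mean $1/2$. Let $F_i$ count the episodes that follow $i$. The chain rule gives $\mathrm{KL}(\Pr_0\|\Pr_i)\le3\gamma^2\mathbb E_0F_i$. By Lemma C.1 and the inequalities of Pinsker and Jensen, for each $t\le T\le M/(36\gamma^2)$,

$$\frac1M\sum_i\Pr\nolimits_i(\text{episode }t\text{ follows }i)\le\frac3{2M}+\frac32\gamma\sqrt{\frac TM}\le\frac7{16}.$$

Including the coupling error, each episode loses $\gamma$ with probability at least $1/2$. □

## D Proof of Theorem 3.7

**Step 1: The MDPs.** Let $H=2k+2$. Let $\mathbb F$ be a large finite field of characteristic two with $|\mathbb F|\ge2N$, and let $\mathrm{bit}:\mathbb F\to\{0,1\}$ be balanced. The prior draws an index $i\in[M]$, a polynomial $z$ over $\mathbb F$ of degree less than $N$, and the bijection $\Pi$, uniformly and independently.

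The state has $M$ components. Component $i$ is *true* and the others are *decoys*. States before step $H$ carry hints. The components evolve independently, given which hints the actions match.

- *Steps $1,\dots,k$ (first block).* Each component has a flag, initially on. The vector of flags is hidden by $\Pi$. A flag is unchanged if the action matches its hint. On a mismatch, the true flag turns off, whereas a decoy's flag is redrawn and is on with probability $1/4$.

- *Step $k+1$ (issue).* Whatever the action, each flag is replaced by a visible *ticket* in $\{\star\}\cup\mathbb F^2$:

  | | Flag on | Flag off |
  |---|---|---|
  | True | Valid | $\star$ with probability $1/2$, otherwise blank |
  | Decoy | Blank | $\star$ with probability $2/3$, otherwise blank |

  A valid ticket is $(u,z(u))$ with $u$ uniform. A decoy's blank ticket is uniform on $\mathbb F^2$. The true component's blank ticket is uniform on $\{(u,w):w\ne z(u)\}$.

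- *Steps $k+2,\dots,2k+1$ (second block).* A ticket is kept if the action matches its hint. Otherwise it is replaced by a fresh blank ticket.

- *Step $H$.* The state consists of the tickets and a fresh uniform challenge $c\in\mathbb F$. After the action $a$, a bit $y$ is drawn. It equals $\mathrm{bit}(z(c))$ with probability $1$, $3/4$ or $1/2$, according as the true ticket is $\star$, valid or blank. The only reward is $4\gamma\mathbf 1\{a=y\}$. The terminal state is $(u',o)$ with $u'$ fresh and uniform. If the true ticket is $\star$ then $o=z(u')$, and otherwise $o$ is uniform.

The optimal values of the three kinds of true ticket are $4\gamma$, $3\gamma$ and $2\gamma$. Both states of the true flag therefore have value $3\gamma$, and $V^\star=3\gamma$.

**Step 2: The configurations.** Configuration $j$ records points as follows. If an episode follows $j$ on the first block, it records the ticket issued to component $j$. If its ticket at step $H$ is $\star$, it records the terminal state. Once it has $N$ points with distinct first coordinates, it interpolates a polynomial $\hat z$ and keeps it.

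Its policy follows hint $j$ before step $H$. At step $H$ it plays $\mathrm{bit}(\hat z(c))$, or 0 if it has not yet interpolated.

Let $\omega=4\gamma$ if its ticket is $\star$. Let $\omega=3\gamma$ if it has interpolated and its ticket lies on the graph of $\hat z$. Let $\omega=2\gamma$ otherwise. Its critic is:

- $3\gamma$ through step $k+1$;
- in the second block, $\omega$ for the hinted action and $2\gamma$ for the other;
- at step $H$, $\omega$ for the action it proposes and $4\gamma-\omega$ for the other.

Consider $j=i$. We always have $\hat v=V^\star$. All recorded points lie on the graph of $z$, so after interpolation the critic is exact and the policy is optimal.

Before interpolation, Bellman errors arise in only two kinds of episode. If the episode follows $i$ on the first block, there are errors of size at most $\gamma$ at steps $k+1$ and $H$. If the true ticket at step $H$ is $\star$, there is one error of size at most $4\gamma$. The two cases are exclusive, and each records a point with a fresh uniform first coordinate. That coordinate is new with probability at least $1/2$. Hence at most $2N$ such episodes occur in expectation, and $D=32\gamma^2N$ is valid however the data are collected. When configuration $i$ runs alone, every episode records a point. This proves item 2.

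**Step 3: The overlap.** Under uniformly random actions, the indicators of matching each hint are independent fair bits. The state law $\mu_h$ is then a product over components, with independent hints, challenge and $\xi$.

Under the policy of a decoy $j$, the indicators for all other components are still independent fair bits, so only the factor of component $j$ changes. Through step $k+1$, its flag is on with probability 1, against at least $1/4$ under $\mu_h$. Afterwards its ticket is a uniform blank with probability 1, against at least $1/2$ under $\mu_h$.

Every decoy's state law is therefore at most $4\mu_h$ pointwise. Adding the true configuration and counting two actions, the overlap is at most $2(4+1)=10$. This proves item 1.

**Step 4: Removing the polynomial.** Fix an algorithm with $T\le MN/(120\cdot4^P)$ episodes and at most $P$ resets. Define an idealized process $\mathcal I_i$ by three changes.

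1. The displayed labels are independent and uniform.
2. The true component's blank tickets are uniform on $\mathbb F^2$, and are still treated as blank.
3. Each evaluation of $z$ at a freshly drawn point returns a fresh uniform element. Repeating step $H$ from the same visited state reuses its value of $z(c)$.

Lemma C.2 controls the first change. The second can be coupled with failure probability $1/|\mathbb F|$ per ticket. After it, $z$ is used only to issue valid tickets and to execute step $H$ with a valid or starred true ticket. The values of $z$ at any $N$ distinct points are independent and uniform, even if the points are chosen adaptively. So the third change has no effect during the first $N$ evaluations, unless two fresh points coincide.

At most $2(H+1)MN$ states are generated. Choose $Z$ and $|\mathbb F|$ so large that all these failures have total probability at most $1/40$.

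Each episode or reset makes at most two evaluations. An episode makes none unless it follows $i$ on at least one block. Let $F_i$ count the episodes that do. If $F_i\le N/4$, there are at most $2F_i+2P\le N$ evaluations.

In $\mathcal I_i$, every episode has expected reward exactly $2\gamma$, because its challenge is fresh. Thus, in the real process with true index $i$, each episode satisfies

$$\mathbb ER_t\le2\gamma+4\gamma\Big(\Pr\nolimits_{\mathcal I_i}(F_i>N/4)+\frac1{40}\Big).\tag{5}$$

**Step 5: Each reset changes likelihoods by at most a factor of four.** Let $\mathcal I_0$ be the idealized process in which all components are decoys, every $y$ is a fresh fair bit, and terminal states are uniform. We claim that every observable transcript satisfies

$$\Pr\nolimits_{\mathcal I_i}(\text{transcript})\le4^P\,\Pr\nolimits_{\mathcal I_0}(\text{transcript}).\tag{6}$$

Group each episode with the resets descending from it into a tree. The probability of a transcript factors into the algorithm's choices, uniform variables, the ticket types ($\star$ or not) issued to each component in each tree, and the bits $y$ drawn at each visited step-$H$ state. Only two kinds of factor differ between the processes.

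*Types issued to component $i$ in one tree.* A branch that followed $i$ on the first block receives a uniform pair in both processes. Suppose $x$ issues occur on the other branches. Under $\mathcal I_i$, each pattern of types has probability $2^{-x}$.

Under $\mathcal I_0$, a single issue gives $\star$ with probability $\frac34\cdot\frac23=\frac12$, so the ratio is 1 for $x\le1$. In general, the $x$ flags are determined by at most $x$ independent redraws, namely the last one on each branch. They are all off with probability at least $(3/4)^x$. Given this, each pattern has probability at least $3^{-x}$. The ratio is therefore at most $2^x\le4^{x-1}$ for $x\ge2$. The tree contains at least $x-1$ resets to steps at most $k+1$.

*Bits at one step-$H$ state.* Suppose the last step is executed $x\ge1$ times from this state. Under $\mathcal I_i$ the first bit is fair, so each pattern has probability at most $1/2$. Under $\mathcal I_0$ it has probability $2^{-x}$. The ratio is at most $2^{x-1}$, and at least $x-1$ resets go to this state.

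No reset is counted twice, which proves (6).

**Step 6: Averaging over $i$.** Lemma C.1, applied to both blocks, gives $\sum_i\mathbb E_{\mathcal I_0}F_i\le3T$. Since $F_i$ is a function of the transcript, (6) and Markov's inequality give

$$\frac1M\sum_i\Pr\nolimits_{\mathcal I_i}(F_i>N/4)\le4^P\,\frac{12T}{MN}\le\frac1{10}.$$

By (5), each episode has expected reward at most $2\gamma+4\gamma/8=V^\star-\gamma/2$ under the prior. This proves item 3.

**Step 7: Coverability over all policies.** For the last assertion, keep only the true flag, and let the last step follow the first block directly. Treat an on flag as $\star$ and an off flag as blank, with no visible tickets. As in Proposition 3.6(b), coverability is at most 4.

Configuration $j$ follows hint $j$, records the terminal states of episodes that follow $j$, and interpolates. Configuration $i$, run alone, attains $V^\star=4\gamma$ after at most $2N$ episodes in expectation. Steps 4–6 apply with the ticket factors absent. Dummy steps restore the stated horizon. □

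## E Proof of Theorem 3.8

**Lemma E.1.** *If $X$ has mean $\mu$, the alarm uses $O(\ln^2T)$ copies in expectation, and*

$$\frac{\mu^2}{18}-\frac1T\le\Pr(\text{ring})\le6\mu^2+\frac1T.$$

*Proof.* The expected number of copies is $\sum_j4^{-j}K_j=O(\ln^2T)$. At level $j$, Hoeffding's inequality shows that the average differs from $\mu$ by at least $2^{-j-1}$ with probability at most $1/T$.

The levels with $2^{-j-1}\le|\mu|$ have total probability at most $16\mu^2/3$. At any other level, ringing requires such a deviation. This gives the upper bound.

If no level has $|\mu|\ge\frac32 2^{-j}$, then $\mu^2/18<1/T$ and the lower bound is trivial. Otherwise take the first such level. It has $|\mu|<3\cdot2^{-j}$, so it is selected with probability greater than $\mu^2/9$. It then rings with probability at least $1-1/T\ge1/2$. □

*Proof of Theorem 3.8.* Let $w_{\theta,t}=\sum_h\mathbb E_{\bar d_h}\delta_{\theta,t,h}^2$ and $W_t=\langle p_t,w_t\rangle$. Apply Lemma E.1 with $\mu=\delta/2$, and average over the episode and the audited step:

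$$\frac{q\,w_{\theta,t}}{72H}-\frac1T\le\mathbb E_tY_{\theta,t}\le\frac{3q\,w_{\theta,t}}{2H}+\frac1T.\tag{7}$$

By (1) and Lemma A.2,

$$\langle p_t,\hat v_t\rangle-\mathbb E_tV^{\pi_{\theta_t,t}}\le\sqrt{CHW_t}.\tag{8}$$

We also have $\ell_{\theta,t}\in[0,1]$ and $\mathbb E_t\ell_{\theta,t}=1-\hat v_{\theta,t}$. The certified configuration satisfies $\mathbb E\sum_tw_{\theta,t}\le D$. Applying Lemma A.1 to it, with (7) and (8), gives

$$\mathbb E\sum_t\big(v-V^{\pi_{\theta_t,t}}\big)\le\frac{\ln M+\frac{3qD}{2H}+\frac54}\eta+\eta T+\mathbb E\sum_t\Big(\sqrt{CHW_t}-\frac{qW_t}{288\eta H}\Big).$$

Each term of the last sum is at most $72\eta CH^2/q$. Since $qD/H\le\ln M$, $q\le1$ and $M\ge2$, the right side is at most

$$\frac{5\ln M}\eta+\frac{73\eta CH^2T}q=2\sqrt{\frac{365\,CH^2T\ln M}q}.\tag{9}$$

Substituting $q$ gives the regret bound, and Lemma E.1 gives the number of resets. For accuracy $\epsilon$, take $T=\lceil39^2CHD_+/\epsilon^2\rceil$ and return the uniform mixture of the policies played. □

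## F Proof of Corollary 3.9

In round $t$, draw $\theta_t\sim p_t$ and a uniform step $h$. A *probe* follows $\pi_{\theta_t}$, except that it takes a uniform action at step $h$. Use one probe as the shared episode. With probability $q$, run the alarm on

$$X=\pi_{\theta,h}(a_h|s_h)\,e_{\theta,h}/2\in[-1,1],$$

drawing copies from further probes with the same $(\theta_t,h)$. These probes are withheld from the configurations. Update by (3). The mean of $X$ is $\mathcal E_h(\theta_t,\theta)/(2A)$, where

$$\mathcal E_h(\theta',\theta)=\mathbb E^{\pi_{\theta'}}\sum_a\pi_{\theta,h}(a|s_h)\,\delta_{\theta,h}(s_h,a).$$

Redefine $w_{\theta,t}=\sum_h\sum_{\theta'}p_t(\theta')\mathcal E_h(\theta',\theta)^2$. We check the three inputs to Appendix E.

1. Inequality (7) holds with $q'=q/A^2$ in place of $q$.
2. The matrix with entries $\sqrt{p_t(\theta')p_t(\theta)}\,\mathcal E_h(\theta',\theta)$ has rank at most $\rho$. Its trace is therefore at most $\sqrt\rho$ times its Frobenius norm. Summing over $h$ and using (1) and Cauchy–Schwarz gives (8) with $\rho$ in place of $C$.
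3. By Jensen's inequality, $\mathcal E_h(\theta',\theta)^2\le\mathbb E^{\pi_{\theta'}}\sum_a\delta_{\theta,h}(s_h,a)^2$. The shared probe selects each step and action with probability $1/(AH)$. Hence the certified configuration has $\mathbb E\sum_tw_{\theta,t}\le AHD$.

Choose $q'=\ln M/(AD+A^2\ln M)$, so that $q\le1$ and $q'AD\le\ln M$. With the corresponding $\eta$, (9) gives

$$\mathbb E\sum_t\big(v-V^{\pi_{\theta_t,t}}\big)\le39\sqrt{\rho H^2(AD+A^2\ln M)T}.$$

Return the uniform mixture of the policies $\pi_{\theta_t,t}$ after $T=O(\rho H^2(AD+A^2\ln M)/\epsilon^2)$ rounds. The audits add $O(qT\ln^2T)=O(\rho A^2H^2\ln M\ln^2T/\epsilon^2)$ episodes in expectation. □

## G Scope and Limitations

The upper bounds compete with a configuration's certified guarantee, which may be weaker than its realized performance. They require one configuration that can learn from data collected by others, so they do not cover unmodified on-policy methods such as PPO. They save interaction, while computation remains linear in $M$. Theorem 3.8 and Corollary 3.9 take bounds on the problem parameters as input.

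The upper and lower bounds match only up to powers of $H$ and logarithmic factors. For configurations with critic certificates, Theorem 3.7 bounds the overlap of the proposed policies, which is the parameter in our upper bounds. Its version for coverability over all policies is proved only without the certificate.
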